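# A Family of Monge Properties for the $d$-Dimensional Transportation Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In 1995, Bein, Brucker, Park, and Pathak proved that the northwest corner rule solves the $d$-dimensional transportation problem for all supplies and demands exactly when the cost array is Monge, that is, when the increasing diagonal of every box is a cheapest diagonal. This paper extends their theorem to other prescriptions of a cheapest diagonal, where the prescription depends only on the directions in which the box extends. We show that every such property that can hold strictly in arbitrarily large arrays comes from a signed ranking of the pairs of coordinates. If the ranking is *chordal*, then an $O(d^3\sum_k n_k)$-time algorithm solves the problem for all supplies and demands if and only if the $n_1\times\dots\times n_d$ cost array has the property. This covers $2^{\Theta(d^2\log d)}$ properties. The Monge property and its reflections account for $2^{d-1}$ of them, and each of the others has instances that no greedy order solves. If $d\le4$, or if all planes are anti-Monge, no other property arising from a signed ranking admits an algorithm that ignores the costs.

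## 1 Introduction

An instance of the $d$-dimensional transportation problem, $d\ge2$, consists of an $n_1\times\dots\times n_d$ cost array $C=\{c[u]\}$ and nonnegative supply-demand vectors $A_1,\dots,A_d$ with equal sums. The array is indexed by *cells* $u=(u_1,\dots,u_d)$, and the task is to choose $X=\{x[u]\}$ so as to

$$
\begin{aligned}
&\text{minimize} && \sum_u c[u]\,x[u]\\
&\text{subject to} && \sum_{u:\,u_k=i}x[u]=A_k[i] &&\text{for } 1\le k\le d,\ 1\le i\le n_k,\\
& && x[u]\ge0 &&\text{for all } u.
\end{aligned}
$$

We write $N=\sum_k n_k$. A cost may be $+\infty$, which forbids its cell; by convention, $0\cdot\infty=0$.

Hoffman [10] determined when a greedy algorithm solves the two-dimensional problem. Bein, Brucker, Park, and Pathak [3, Theorem 4.1] treated the northwest corner rule in every dimension. The rule takes $O(dN)$ time and never reads $C$. They proved that it is optimal for all $A_1,\dots,A_d$ if and only if $C$ has the Monge property of Aggarwal and Park [1]:

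$$c[u\wedge v]+c[u\vee v]\le c[u]+c[v]\quad\text{for all } u,v. \tag{1}$$

Here $\wedge$ and $\vee$ denote coordinatewise minimum and maximum. Queyranne, Spieksma, and Tardella [11] extended the result to forbidden cells, provided the allowed cells form a sublattice. Rudolf [12] characterized, by means of $d$-dimensional Monge sequences, the arrays for which an arbitrary fixed greedy order is optimal. Both extensions remain greedy: they visit the variables in some order and make each as large as possible.

This paper extends the theorem of [3] to arrays that greedy algorithms cannot handle. Two cells span a box, and (1) says that the increasing diagonal of that box is cheapest. We let the preferred diagonal depend on the set of directions in which the box extends, and call such a prescription a *pattern*. The results are as follows.

- The patterns that can hold strictly in arbitrarily large arrays are exactly those obtained by ranking the pairs of coordinates and giving each pair a sign (Theorem 2.3).
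- Call a ranking *chordal* if, among any four coordinates, the last two of the six pairs share a coordinate. For every chordal ranking and every choice of signs, an $O(d^3N)$-time algorithm is optimal for all $A_1,\dots,A_d$ if and only if $C$ obeys the pattern (Theorem 4.3). Taking all signs positive gives the theorem of [3], together with its extension to forbidden cells.
- Chordal rankings give $2^{\Theta(d^2\log d)}$ patterns. Apart from the $2^{d-1}$ reflections of (1), every array that obeys one of them strictly, and has all $n_k\ge3$, has an instance that no greedy order solves (Theorems 4.4 and 4.5). This holds even if the order may depend on the supplies and demands.
- If $d\le4$, or if all signs are negative, then only the patterns of chordal rankings, among those of Theorem 2.3, admit an algorithm that ignores $C$ (Theorem 5.2). We do not settle this converse for mixed signs when $d\ge5$.

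Several ingredients come from earlier work. Our algorithm repeatedly applies the two-dimensional rule with some coordinates held fixed. This step is the computational form of a Gröbner basis for Sullivant's toric fiber product [13, Proposition 2.6]; see [9] for the polyhedral version. Sullivant also iterates it to obtain quadratic Gröbner bases for the constraints above [13, Corollary 3.1]. Some of our patterns are implicit in these constructions and in the triangulations of Danilov, Karzanov, and Koshevoy [6]. Building a joint distribution from conditional couplings of pairs is the idea behind vines [2], and edge-by-edge sequences of chordal graphs are studied in [5]. Theorem 2.3 is a second-difference analogue of Fishburn and Graham's theorem on lexicographic subarrays [7] (see also [4]). The contributions here are the classification of patterns, the exact optimality theorem for all chordal rankings, and its converse.

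Section 2 defines and classifies patterns and gives examples. Section 3 recalls what we need from the two-dimensional problem. Section 4 presents the algorithm and the main theorem, Section 5 proves the converse, and Section 6 contains closing remarks.

## 2 Higher Dimensional Monge Patterns

This section introduces patterns and determines which of them can hold strictly in large arrays. For cells $u$ and $v$, let $D(u,v)=\{k:u_k\ne v_k\}$. A *rearrangement* of $\{u,v\}$ is a pair $\{u',v'\}$ with $\{u'_k,v'_k\}=\{u_k,v_k\}$ for all $k$. The rearrangements are the diagonals of the box spanned by $u$ and $v$.

**Definition 2.1** A *pattern* $\varepsilon$ assigns to each nonempty $S\subseteq\{1,\dots,d\}$ a vector $\varepsilon(S)\in\{\pm1\}^S$, specified up to negation. A pair $\{u,v\}$ *conforms* if $u=v$ or if the signs of $v-u$ on $S=D(u,v)$ are $\pm\varepsilon(S)$. Every pair has exactly one conforming rearrangement $\{u^*,v^*\}$. An array $C$ is *$\varepsilon$-Monge* if

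$$c[u^*]+c[v^*]\le c[u]+c[v]\quad\text{for all } u,v. \tag{2}$$

It is *strictly $\varepsilon$-Monge* if its entries are finite and (2) is strict for all nonconforming pairs. The pattern is *realizable* if strictly $\varepsilon$-Monge arrays of every size exist.

Property (1) is the case $\varepsilon(S)=(1,\dots,1)$. We abbreviate a pair of coordinates $\{a,b\}$ to $ab$.

**Definition 2.2** A *signed ranking* is a linear order on the pairs of coordinates, together with a sign $s_{ab}\in\{\pm1\}$ for each pair. Given $S$, scan the pairs inside $S$ in order, and keep each one that forms no cycle with those already kept. This produces a spanning tree $T(S)$. The *pattern of the ranking* is defined by
$$\varepsilon(S)_a\,\varepsilon(S)_b=s_{ab}\quad\text{for all } ab\in T(S).$$

A *split* of $S$ is a partition into nonempty sets $B$ and $B'$, and a pair *crosses* the split if it meets both. By the cut property of minimum spanning trees, $T(S)$ consists of the pairs that are the first to cross some split of $S$.

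Three coordinates form a *frustrated triangle* if the product of their three signs is $-1$. Reflecting coordinate $k$, that is, reversing the order of its indices, negates the signs of the pairs containing $k$ and so preserves frustration. If no triangle is frustrated, then reflections that make every $s_{1k}$ positive make all signs positive. The pattern is then one of the $2^{d-1}$ reflections of (1).

**Theorem 2.3** A pattern is realizable if and only if it is the pattern of a signed ranking.

The proof needs three lemmas. Let $\Gamma$ be a linearly ordered abelian group. Call $c:\mathbb Q^d\to\Gamma$ *homogeneous* if the sign of every integer combination of its entries is unchanged when increasing bijections of $\mathbb Q$ are applied separately to the coordinates.

**Lemma 2.4** If $\varepsilon$ is realizable, then for some $\Gamma$ there is a homogeneous, strictly $\varepsilon$-Monge array $c:\mathbb Q^d\to\Gamma$.

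**Proof** We use the product Ramsey theorem [8]: given $m_1,\dots,m_d$, $n$, and a number of colors, every coloring of the $m_1\times\dots\times m_d$ subgrids of a sufficiently large grid is constant within some $n\times\dots\times n$ subgrid.

Add to the axioms of ordered abelian groups a constant $c[u]$ for each $u\in\mathbb Q^d$, the strict inequalities (2), and the sentences expressing homogeneity. Finitely many of these sentences mention only finitely many cells and integer combinations. In a large, real, strictly $\varepsilon$-Monge array, each combination colors the subgrids of one fixed shape by its sign. Applying the Ramsey theorem once per combination gives a subarray that satisfies the chosen sentences. The compactness theorem of first-order logic completes the proof. ■

The next lemma is a form of the lexicographic principle of [7].

**Lemma 2.5** Let $f$ be a nonconstant map from $\mathbb Q^m$ to a linear order. Suppose that the comparison of $f(x)$ with $f(y)$ depends only on the signs of $y-x$. Then there are a coordinate $r$ and a sign $\theta$ such that $\theta(y_r-x_r)>0$ implies $f(x)<f(y)$.

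**Proof** After reflections, $f$ is nondecreasing in each coordinate. Suppose no $r$ works with $\theta=1$. For each $r$, there are then $x,y$ with $x_r<y_r$ and $f(y)\le f(x)$. Lowering the other coordinates of $y$ preserves this inequality. Hence it holds whenever $y-x$ is positive at $r$ and negative elsewhere.

Let $\mathbf e_r$ be the $r$th unit vector. The steps $(m+1)\mathbf e_r-\mathbf 1$, for $1\le r\le m$, are of this kind and sum to $\mathbf 1$. Thus $f(x+\mathbf 1)\le f(x)$, and so $f(y)=f(x)$ whenever $y$ exceeds $x$ in every coordinate. Any two points have a common such $y$, so $f$ is constant, a contradiction. ■

For $\gamma,\gamma'\in\Gamma$, write $\|\gamma\|\le\|\gamma'\|$ if $|\gamma|\le m|\gamma'|$ for some positive integer $m$. The resulting *Archimedean classes* $\|\gamma\|$ are linearly ordered, and $\|\gamma+\gamma'\|\le\max\{\|\gamma\|,\|\gamma'\|\}$. In a homogeneous array, increasing bijections of the coordinates preserve comparisons between the classes of integer combinations of entries.

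Fix $c$ as in Lemma 2.4, and let $s_{ab}$ be the product of the two entries of $\varepsilon(\{a,b\})$. An *$ab$-rectangle* $R$ is a $2\times2$ subarray in directions $a$ and $b$. Let $\Delta(R)$ be the sum along its increasing diagonal minus the sum along its other diagonal. This element is nonzero and has sign $-s_{ab}$.

**Lemma 2.6** For each pair $ab$, there is a class-valued function $\varphi_{ab}$ on $\mathbb Q^d$, strictly monotone in $x_a$ and in $x_b$, such that $\|\Delta(R)\|$ is the maximum of $\varphi_{ab}$ over the corners of any $ab$-rectangle $R$. The comparison of $\varphi_e(x)$ with $\varphi_f(y)$ depends only on $e$, $f$, and the signs of $y-x$.

**Proof** Fix the $b$-side of $R$ and the remaining coordinates, and let $\delta(i,j)=|\Delta(R)|$ when the $a$-side is $[i,j]$. Then $\delta(i,k)=\delta(i,j)+\delta(j,k)$ for $i<j<k$. By homogeneity, either $\delta(i,j)\le\delta(j,k)$ always holds or the reverse always holds, regardless of what was fixed.

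In the first case, $\delta(j,k)\le\delta(i,k)\le2\delta(j,k)$, so the class depends only on the right endpoint. Moreover,
$$m\,\delta(0,1)\le\delta(0,m)\le\delta(m,m+1)\quad\text{for all } m\ge2.$$
By homogeneity, $m\,\delta(i,j)\le\delta(i',j')$ for all $m$ whenever $i<j<i'<j'$. The class therefore increases strictly with the right endpoint. In the second case, symmetrically, it depends only on the left endpoint and increases strictly as that endpoint moves left.

The same argument applies to the $b$-side. Hence $\|\Delta(R)\|$ depends only on the location $x$ of one distinguished corner, and we call it $\varphi_{ab}(x)$. By the monotonicity just proved, this corner maximizes $\varphi_{ab}$ on $R$. The last assertion follows from homogeneity. ■

**Proof of Theorem 2.3** For the "if" direction, list the pairs in order as $a_1b_1,a_2b_2,\dots$. Take $n\ge2$ with $n\ge n_k$ for all $k$, put $\lambda=1/(2n^2)$, and define $G=\{g[u]\}$ by

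$$g[u]=-\sum_t\lambda^t s_{a_tb_t}\,u_{a_t}u_{b_t}. \tag{3}$$

Every other rearrangement of a conforming pair $\{u,v\}$ arises by exchanging the coordinates on one side of a split of $D(u,v)$. The exchange increases $g[u]+g[v]$ by
$$\sum_{t:\ a_tb_t\text{ crosses}}\lambda^t s_{a_tb_t}(v_{a_t}-u_{a_t})(v_{b_t}-u_{b_t}).$$
The first crossing pair, say the $t$th, lies in $T(D(u,v))$ and contributes at least $\lambda^t$. The later terms total at most $n^2\lambda^{t+1}/(1-\lambda)<\lambda^t$ in absolute value. Thus $G$ is strictly $\varepsilon$-Monge.

For the "only if" direction, take $c$ and $s_{ab}$ as above. Let $w_{ab}=|\Delta(R)|$, where $R$ is the $ab$-rectangle $[-1,1]^2$ with all other coordinates $0$. Rank the pairs by decreasing $w_{ab}$, breaking ties arbitrarily. It suffices to show, for every $S$ and every split $(B,B')$ of $S$, that the first crossing pair $ab$ satisfies $\varepsilon(S)_a\varepsilon(S)_b=s_{ab}$. From now on, hold the coordinates outside $S$ at $0$.

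Choose a crossing pair $pq$ for which $\varphi_{pq}(0)$ is largest. By Lemma 2.6, $\Phi=\varphi_{pq}$ is the largest of the crossing functions at every point. Apply Lemma 2.5 to $\Phi$ on $\mathbb Q^S$ to obtain a coordinate $r$. Name the sides so that $r,p\in B$ and $q\in B'$. We may assume that $x_r<y_r$ implies $\Phi(x)<\Phi(y)$, since reflecting $r$ affects neither the ranking nor the desired conclusion.

Call $\gamma\in\Gamma$ *small* if $\|\gamma\|\le\Phi(x)$ for some $x$ with $x_r\le0$, and *large* otherwise. The small elements form a subgroup, and every large element exceeds every small one in absolute value. If a rectangle in crossing directions lies in $x_r\le0$, then its $\Delta$ is small. If a $pq$-rectangle has a corner with $x_r=1$, then its $\Delta$ is large.

Write points as $(x_r,y,z)$ with $y\in\mathbb Q^{B\setminus\{r\}}$ and $z\in\mathbb Q^{B'}$, and put
$$h(y,z)=c[1,y,z]-c[-1,y,z].$$
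We claim that $h(y,z')-h(y,z)$ is large whenever $z$ and $z'$ differ exactly in coordinate $q$. If $p=r$, this difference is $\pm\Delta$ of a $pq$-rectangle with a corner at $x_r=1$. If $p\ne r$, take a $pq$-rectangle at $x_r=1$ and its copy at $x_r=-1$. Their $\Delta$'s differ by a large element, and this element is a difference of two expressions of the claimed form. At least one such expression is therefore large. Up to sign, any two are related by increasing bijections of the coordinates in $S\setminus\{r\}$, and these preserve smallness. This proves the claim.

Now apply Lemma 2.5 to $z\mapsto h(y,z)$. By homogeneity, the resulting coordinate $b\in B'$ works for every $y$, and the sign of $\Delta$ on $rb$-rectangles determines the direction. We obtain

$$z_b\ne z'_b\ \Longrightarrow\ h(y,z')-h(y,z)\text{ is large and has the sign of }-s_{rb}(z'_b-z_b). \tag{4}$$

To see that it is large, choose two points that differ exactly in coordinate $q$ and whose $b$-coordinates lie strictly between $z_b$ and $z'_b$. Their $h$-values lie between $h(y,z)$ and $h(y,z')$, and differ by a large element.

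The pair $rb$ is the first crossing pair. Indeed, $w_{rb}=|h(0,\mathbf e_b)-h(0,-\mathbf e_b)|$ is large, whereas $w_e$ is small for each crossing pair $e$ that avoids $r$. For $b'\in B'\setminus\{b\}$, both values $h(0,\pm\mathbf e_{b'})$ lie strictly between the values $h(0,\pm\mathbf e_b)$, so $w_{rb'}<w_{rb}$.

Finally, let $u=(-1,y,z)$ and $v=(1,y',z')$ conform, with $D(u,v)=S$. Exchanging $z$ and $z'$ strictly increases their total cost, so
$$\big(h(y',z')-h(y',z)\big)+\big(c[-1,y',z']-c[-1,y',z]-c[-1,y,z']+c[-1,y,z]\big)<0.$$
The second bracket is small: changing $y$ to $y'$ and $z$ to $z'$ one coordinate at a time writes it as a signed sum of $\Delta$'s of crossing rectangles at $x_r=-1$. The first bracket is large by (4), and hence negative. So $z'_b-z_b$ has sign $s_{rb}$. Since $v_r>u_r$, this says that $\varepsilon(S)_r\varepsilon(S)_b=s_{rb}$. ■

We end the section with the case $d=3$. Four choices of signs give the reflections of (1). Each of the four frustrated choices gives three patterns, according to which pair is last, so there are $16$ realizable patterns. For example, rank $23$ last and put $s_{12}=s_{13}=1$ and $s_{23}=-1$. The array
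$$c[i,j,k]=(i-j)^2+(i-k)^2-|j-k|$$
is $\varepsilon$-Monge at every size. To check this, consider a box with side lengths $\ell_1,\ell_2,\ell_3$. Up to a constant, a diagonal pays $2\ell_1\ell_2$ for violating $s_{12}$, pays $2\ell_1\ell_3$ for violating $s_{13}$, and pays between $0$ and $2\min\{\ell_2,\ell_3\}$ for violating $s_{23}$. If some side has length $0$, the conforming diagonal pays nothing. Otherwise every diagonal violates some sign, and the conforming one violates only $s_{23}$, which is cheapest.

## 3 The Northwest Corner Rule for the Classical Transportation Problem

This section recalls the two-dimensional rule [10], which is our only subroutine. Given nonnegative vectors $P$ and $P'$ with equal sums, it sets $y[1,1]=\min\{P[1],P'[1]\}$, subtracts this amount from both entries, discards an exhausted row or column, and repeats. It takes time linear in the lengths of the vectors. The following characterization of its output is standard.

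**Lemma 3.1** The northwest corner rule produces the only feasible array $Y$ having no two positive entries $y[i,j']$ and $y[i',j]$ with $i<i'$ and $j<j'$.

**Proof** The rule never returns to an earlier row or column, so its output has this property. Conversely, let $Y$ be feasible and have the property. If $y[1,1]<\min\{P[1],P'[1]\}$, then the first row and the first column each contain another positive entry, which is not allowed. So $Y$ agrees with the first step of the rule, and induction applies to the remaining array. ■

## 4 The Main Result for the $d$-Dimensional Transportation Problem

Throughout this section, $\varepsilon$ is the pattern of a chordal signed ranking: within any four coordinates, the last two pairs share a coordinate. For a pair $e=ab$, put
$$Z_e=\{k\notin e:\ ka\text{ and }kb\text{ both precede }e\},\qquad Q_e=Z_e\cup e.$$
If $f$ is the last pair inside a set $W$, then $W\subseteq Q_f$. In particular, the last pair overall has $Q_f=\{1,\dots,d\}$. The *projection* of an array on $W$ is obtained by summing over the coordinates outside $W$.

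The algorithm $\mathrm{CORNER}_\varepsilon$ processes the pairs in order. For $e=ab$, it builds an array $Y_e$ on the coordinates $Q_e$ as follows.

1. If $Z_e=\emptyset$, let $P=A_a$. Otherwise, let $f$ be the last pair inside $Z_e\cup\{a\}$, and let $P$ be the projection of $Y_f$ on that set. Define $P'$ in the same way with $b$ in place of $a$.
2. For each assignment $z$ of indices to $Z_e$, apply the northwest corner rule to the vectors $P[z,\cdot]$ and $P'[z,\cdot]$, scanning the second one backward if $s_e=-1$. Store the result as $Y_e[z,\cdot,\cdot]$.

The output is the array built for the last pair. The next two lemmas show that the algorithm is well defined and identify its output.

**Lemma 4.1** Let $e=ab$.

(i) Every pair inside $Z_e\cup\{a\}$ or inside $Z_e\cup\{b\}$ precedes $e$.

(ii) If $e\subseteq S$ and $S\cap Z_e=\emptyset$, then $e\in T(S)$.

**Proof** For (i), only a pair $k\ell\subseteq Z_e$ is in question. If it followed $e$, then $ab$ and $k\ell$ would be the last two pairs of $\{a,b,k,\ell\}$, contrary to chordality.

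For (ii), we first show that no cycle of length at least four has all its edges ranked before all its chords. A four-cycle of this kind violates chordality directly. A longer one is cut by its first chord into two shorter cycles of the same kind, one of which has length at least four, so induction applies.

If $e\notin T(S)$, take a shortest path from $a$ to $b$ in $S$ whose edges precede $e$. Its length is at least three, because $S$ avoids $Z_e$. Adding $e$ gives a cycle of length at least four. By minimality of the path, all chords of this cycle follow $e$, a contradiction. ■

Call a feasible solution $X$ *conforming* if every two cells in its support conform. If $u$ and $v$ lie in the support and do not conform, we can subtract $\min\{x[u],x[v]\}$ from $x[u]$ and $x[v]$ and add it to $x[u^*]$ and $x[v^*]$. This *exchange* preserves feasibility. It does not increase an $\varepsilon$-Monge cost, and it strictly decreases a strictly $\varepsilon$-Monge cost.

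**Lemma 4.2** Every instance has exactly one conforming solution, and $\mathrm{CORNER}_\varepsilon$ computes it in $O(d^3N)$ time. It is integral if $A_1,\dots,A_d$ are integral.

**Proof** Every optimal solution for the array $G$ in (3) is conforming, since otherwise an exchange would improve it. So a conforming solution exists. Let $X$ be any one. We prove by induction along the ranking that $Y_e$ is the projection of $X$ on $Q_e$.

Let $e=ab$. By Lemma 4.1(i) and induction, the arrays needed in Step 1 have already been built, and $P$ and $P'$ are projections of $X$. Fix $z$, and let $Y$ be the slice at $z$ of the projection of $X$ on $Q_e$. Its row and column sums are $P[z,\cdot]$ and $P'[z,\cdot]$. In particular, these vectors have equal totals.

Suppose $y[i,j]$ and $y[i',j']$ are positive, with $i\ne i'$ and $j\ne j'$. They come from cells $u,v$ in the support of $X$ for which $D(u,v)$ contains $e$ and avoids $Z_e$. By Lemma 4.1(ii) and conformity, $(i'-i)(j'-j)$ has sign $s_e$. Lemma 3.1, with the columns reversed if $s_e=-1$, shows that Step 2 produces $Y$. This completes the induction. The output equals $X$, which also proves uniqueness.

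As the unique optimum for $G$, the solution $X$ is a vertex of the feasible polytope, so it has at most $N$ positive entries. The same is true of its projections. Store every array as a list of its positive entries, and skip those $z$ that carry no mass. Radix sorting then handles the projections and the grouping by $z$ in $O(dN)$ time per pair, and Step 2 fits within the same bound. There are $\binom d2$ pairs. Finding all $Z_e$ and $f$ takes $O(d^4)$ time, which is within the bound because $d\le N$. Masses are only added, subtracted, and compared, which gives integrality. ■

**Theorem 4.3** Let $\varepsilon$ be the pattern of a chordal signed ranking, and let $C$ be an $n_1\times\dots\times n_d$ array with entries in $\mathbb R\cup\{+\infty\}$. Then $\mathrm{CORNER}_\varepsilon$ returns a minimum-cost solution for all $A_1,\dots,A_d$ if and only if $C$ is $\varepsilon$-Monge.

**Proof** For the "only if" direction, take a nonconforming pair $\{u,v\}$. Put one unit on each of $u$ and $v$, and let $A_1,\dots,A_d$ be the projections of this solution. Putting one unit on each of $u^*$ and $v^*$ is feasible and conforming, so by Lemma 4.2 it is the algorithm's output. Its optimality gives (2).

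For the "if" direction, we may assume that the minimum cost is finite. The optimal solutions form a nonempty polytope. Choose one of them, $X$, whose cost under $G$ is least. If $X$ were not conforming, an exchange would keep it optimal for $C$ and lower its cost under $G$. Hence $X$ is conforming, and by Lemma 4.2 it is the output. ■

When all signs are positive, a solution is conforming exactly when its support is a chain. The output is then that of the $d$-dimensional northwest corner rule, and we recover [3, Theorem 4.1].

For finite $C$, Theorem 4.3 remains true if only strictly positive vectors are admitted, as in the problem statement of [3]. In the "only if" argument, add $\delta/n_k$ to every entry of $A_k$ and let $\delta\to0$. The output and the optimal cost both depend continuously on the vectors.

The next two theorems measure how far Theorem 4.3 extends the earlier results.

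**Theorem 4.4** Chordal signed rankings give at least $\prod_{k=1}^{d-1}k!$ distinct patterns, and there are at most $2^{\binom d2}\binom d2!$ realizable patterns. Both counts are therefore $2^{\Theta(d^2\log d)}$.

**Proof** The upper bound follows from Theorem 2.3. For the lower bound, make all signs negative. List first the pairs whose larger element is $2$, then those whose larger element is $3$, and so on, using any order within each group. Among any four coordinates, the last two pairs contain the largest coordinate, so the ranking is chordal.

For $a<b<k$, the last pair of $\{a,b,k\}$ is the only pair on which $\varepsilon(\{a,b,k\})$ has equal entries. The pattern thus determines the order within each group. ■

A *greedy algorithm* visits the cells in some order and gives each variable the largest value that the remaining supplies and demands allow.

**Theorem 4.5** Suppose $\varepsilon$ is not a reflection of (1), $C$ is strictly $\varepsilon$-Monge, and all $n_k\ge3$. Then there are $A_1,\dots,A_d$ for which no greedy algorithm is optimal. In particular, $C$ has no Monge sequence, and no permutations of its indices make it Monge.

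**Proof** Some triangle is frustrated. After relabeling and reflecting, it is $\{1,2,3\}$, its last pair is $23$, and $s_{12}=s_{13}=1$, $s_{23}=-1$. Let $A_1=(3,3)$ and $A_2=A_3=(2,2,2)$, padded with zeros. In every other coordinate, put all six units on one index. Omitting those coordinates, place one unit on each of
$$(1,1,2),\ (1,1,1),\ (1,2,1),\ (2,2,3),\ (2,3,3),\ (2,3,2).$$
This solution is feasible and conforming. By strictness every optimal solution is conforming, so by Lemma 4.2 it is the only optimum. However, the first nonzero value assigned by any greedy algorithm is $2$. ■

## 5 The Necessity of the Chordal Condition

This section asks whether a different algorithm could handle further patterns. Call a pattern $\varepsilon$ *solvable* if, for all sizes $n_k\ge1$ and all $A_1,\dots,A_d$, a single feasible solution is optimal for every $\varepsilon$-Monge array of that size. This is exactly what an algorithm that never reads the costs requires.

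**Lemma 5.1** Suppose a signed ranking has four coordinates such that, within these four, the last two pairs are disjoint and both triangles containing the fourth-ranked pair are frustrated. Then its pattern is not solvable.

**Proof** The first four of the six pairs form a cycle. Label the coordinates so that $12,23,34$ come first, in some order, and $14$ is fourth. Reflect so that $s_{12}=s_{23}=s_{34}=1$, and write $s=s_{14}$. Frustration gives $s_{13}=s_{24}=-s$.

Give these four coordinates the indices $\{0,1\}$, and give every other coordinate a single index. For $\alpha\in\{1,3\}$ and $M>9$, let
$$c_\alpha[u]=-M(u_1u_2+u_2u_3+u_3u_4)-s\,(4u_1u_4-\alpha u_1u_3-2u_2u_4).$$
Call the absolute value of a pair's coefficient its weight. Up to a constant, a diagonal of a box with directions $S$ costs the total weight of the pairs in $S$ whose signs it violates. Each pair in $T(S)$ outweighs all the pairs of $S$ outside $T(S)$ together. Hence both arrays are strictly $\varepsilon$-Monge.

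Take $A_1=A_3=(1,2)$ and $A_2=A_4=(2,1)$. Let $m_{ab}$ be the mass on cells with $u_a=u_b=1$. Each of $m_{12},m_{23},m_{34}$ is at most $1$, and unit masses on $0000$, $1010$, and $1111$ attain all three bounds. The feasible polytope has finitely many vertices, so for large $M$ every optimal solution attains them.

In such a solution, $(u_2,u_3)$ takes each of the values $00,01,11$ with mass $1$. The unit with $u_1=0$ has some mass $p$ on $00$ and mass $1-p$ on $01$. The unit with $u_4=1$ has some mass $q$ on $11$ and mass $1-q$ on $01$. Let $t$ be the mass with both $u_1=0$ and $u_4=1$. The attainable triples are given by
$$0\le p,q\le1,\qquad \max\{0,1-p-q\}\le t\le1-\max\{p,q\}.$$
Since $m_{13}=1+p$, $m_{24}=q$, and $m_{14}=1-t$, the cost is a constant plus $s(4t+\alpha p+2q)$.

If $s=1$, the minimum requires $(p,q)=(1,0)$ for $\alpha=1$ and $(p,q)=(0,1)$ for $\alpha=3$. If $s=-1$, it requires $(p,q)=(0,0)$ for $\alpha=1$ and $(p,q)=(1,1)$ for $\alpha=3$. In neither case is any solution optimal for both arrays. ■

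**Theorem 5.2** Let $\varepsilon$ be realizable. Suppose that $d\le4$, or that all planes are anti-Monge, meaning $\varepsilon(\{a,b\})=\pm(1,-1)$ for all $ab$. Then $\varepsilon$ is solvable if and only if it is the pattern of a chordal signed ranking. Moreover, for every $d$, an ordering of the pairs gives a solvable pattern for all choices of signs if and only if it is chordal.

**Proof** The "if" directions follow from Theorem 4.3. For the converses, represent $\varepsilon$ by a signed ranking, using Theorem 2.3. If all signs are negative, every triangle is frustrated, so by Lemma 5.1 solvability forces the ranking to be chordal. This proves the anti-Monge case and the last assertion.

For $d\le3$, every ranking is chordal. Let $d=4$, and suppose that $\varepsilon$ is solvable but the ranking is not chordal. Label the coordinates as in Lemma 5.1. By that lemma and symmetry, we may assume that $\{1,2,4\}$ is not frustrated. Reorder the last three pairs as $24,14,13$, which makes the ranking chordal. The only tree that changes is $T(\{1,2,4\})$. Since that triangle is not frustrated, its spanning trees all give the same sign vector, so the pattern is unchanged. ■

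## 6 Concluding Remarks

1. In three dimensions, the $16$ patterns cannot be avoided: for every $n$, each real array with sufficiently long sides has an $n\times n\times n$ subarray on which one of our $16$ algorithms is always optimal. To see this, choose $n'\ge n$ so large that no unrealizable pattern has a strict array of side $n'$. Perturb the given array to break all ties between diagonals of a box, without reversing any strict comparison. For each $S$, color the boxes with directions $S$ by their cheapest diagonal. The product Ramsey theorem gives a subarray of side $n'$ that obeys one pattern strictly. That pattern is realizable, and the unperturbed subarray satisfies (2) for it.

2. For $d\ge5$ and mixed signs, Theorem 4.3 gives a sufficient condition for solvability and Lemma 5.1 gives a necessary one. An exact description remains open. By Theorem 4.4, the number of realizable solvable patterns is $2^{\Theta(d^2\log d)}$ whatever that description turns out to be.

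## References

[1] A. Aggarwal and J. K. Park. Notes on searching in multidimensional monotone arrays. In *Proceedings of the 29th Annual IEEE Symposium on Foundations of Computer Science*, pages 497–512, 1988.

[2] T. Bedford and R. M. Cooke. Vines: a new graphical model for dependent random variables. *Annals of Statistics*, 30(4):1031–1068, 2002.

[3] W. W. Bein, P. Brucker, J. K. Park, and P. K. Pathak. A Monge property for the $d$-dimensional transportation problem. *Discrete Applied Mathematics*, 58(2):97–109, 1995.

[4] M. Bucić, B. Sudakov, and T. Tran. Erdős–Szekeres theorem for multidimensional arrays. *Journal of the European Mathematical Society*, 25(8):2927–2947, 2023.

[5] J. Culbertson, D. P. Guralnik, and P. F. Stiller. Edge erasures and chordal graphs. *Electronic Journal of Graph Theory and Applications*, 9(2), 2021.

[6] V. I. Danilov, A. V. Karzanov, and G. A. Koshevoy. Coherent fans in the space of flows in framed graphs. In *Proceedings of FPSAC 2012*, pages 481–490, 2012.

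[7] P. C. Fishburn and R. L. Graham. Lexicographic Ramsey numbers. *Journal of Combinatorial Theory, Series A*, 62(2):280–298, 1993.

[8] R. L. Graham, B. L. Rothschild, and J. H. Spencer. *Ramsey Theory*. Wiley, New York, second edition, 1990.

[9] C. Haase, A. Paffenholz, L. C. Piechnik, and F. Santos. Existence of unimodular triangulations: positive results. *Memoirs of the American Mathematical Society*, 270, 2021.

[10] A. J. Hoffman. On simple linear programming problems. In *Convexity*, volume 7 of *Proceedings of Symposia in Pure Mathematics*, pages 317–327. American Mathematical Society, 1963.

[11] M. Queyranne, F. Spieksma, and F. Tardella. A general class of greedily solvable linear programs. *Mathematics of Operations Research*, 23(4):892–908, 1998.

[12] R. Rudolf. On Monge sequences in $d$-dimensional arrays. *Linear Algebra and its Applications*, 268:59–70, 1998.

[13] S. Sullivant. Toric fiber products. *Journal of Algebra*, 316(2):560–577, 2007. Statement numbers refer to arXiv:math/0602052.
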